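# Can a convex program match OptShrink? Lower bounds and a construction for low-rank matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** OptShrink denoises a low-rank matrix by reweighting its leading singular components. In introducing it, Nadakuditi argued that thresholding with a convex penalty is always suboptimal. We study how far this conclusion extends to estimators that minimize a convex loss of the residual plus a convex penalty. The setting is that of large real matrices with a fixed aspect ratio, an isotropic signal of fixed rank, and bi-orthogonally invariant noise. If the loss is least squares, or if loss and penalty are both orthogonally invariant, the smallest limiting mean squared error is exactly that of soft thresholding at the edge of the noise spectrum.

For general convex losses the conclusion fails. For every $p>1$ we construct randomized convex programs that reproduce OptShrink, in mean square in the Schatten $p$-norm, on all matrices with bounded norm and a fixed spectral gap. For $p=2$ they attain its oracle error, although they are not computationally practical. The range of $p$ is sharp. Take a rank-one signal in Gaussian noise, above the detection threshold in the square case and sufficiently strong in the rectangular case. Then no convex program reproduces OptShrink in mean square in the nuclear norm, and none with bounded expected output rank attains its error.

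## 1. Introduction

Many problems in signal processing and statistics begin with an $n\times m$ measurement matrix
$$\widetilde X=S+X,\qquad S=\sum_{i=1}^r\theta_iu_iv_i^T, \tag{1}$$
from which the low-rank signal $S$ is to be recovered. Let $\widetilde X=\sum_i\widehat\sigma_i\widehat u_i\widehat v_i^T$ be its singular value decomposition. For invariant noise $X$, Nadakuditi [12] found the limit of the best weights for the leading components $\widehat u_i\widehat v_i^T$, and gave an algorithm, OptShrink, that estimates them from the data. The Gaussian case was also treated in [14].

Comparing these weights with singular value thresholding (SVT), he concluded that thresholding with a convex penalty cannot be optimal. He left the benefits of convex regularization in general as a direction for future research. We take up that question.

### 1.1. Denoising by convex programs

We consider all estimators of the form
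$$\widehat S(Y)=\arg\min_M\ \ell(Y-M)+\pi(M), \tag{2}$$
where the loss $\ell$ and the penalty $\pi$ are convex. This class contains nuclear norm penalization together with its square-root, robust and weighted variants. It is important that the data enter only through the residual $Y-M$. If the objective could depend on $Y$ arbitrarily, every estimator would qualify.

### 1.2. When convexity is an obstruction

Under least squares loss, or under symmetry, a convex program cannot separate two weights by more than the distance between the corresponding singular values. The weights on the noise components must be nearly zero, and this caps the weights on the informative components below their optimal values.

A general program can escape the cap. It can branch on the value of a linear measurement, provided that the estimate and the residual are both ordered by that measurement. Ordinarily this constrains the estimate. We show that a vanishing fraction of the entries of the estimate can absorb the constraint, which leaves the program free to carry out a subspace iteration. These auxiliary entries are negligible in every Schatten norm with $p>1$. An entropy inequality shows that, in Gaussian noise, no construction can achieve the same for $p=1$.

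### 1.3. Contributions

The main contributions are the construction (Theorem 2.2) and the lower bound at $p=1$ (Theorem 2.4), which requires no symmetry, separability or smoothness of $\ell$ or $\pi$. Theorem 2.1 turns the assertion of [12] into an exact statement for all convex penalties.

In related work, Gavish and Donoho [7] showed that in white noise the best soft threshold is the bulk edge, and computed its error. Theorem 2.1 shows that this benchmark is optimal in a much larger class and for general invariant noise. Limits of least squares with convex penalties in vector problems are studied by Celentano and Montanari [5], Celentano [4], and Tan, Yang and Rush [16]. Gribonval and Nikolova [9] characterize when a posterior mean in Gaussian noise is exactly such an estimator. Compton and Schramm [6] give a barrier for separable convex losses in regression. We know of no earlier result for model (1) in which both $\ell$ and $\pi$ are arbitrary.

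Several of our tools are borrowed. Decompositions of the form (2) appear as comonotone allocations in risk sharing [2], and the rearrangement step in Lemma 4.1 is familiar there. Using widely separated scales to turn a convex problem into a sequential one is an idea from optimal transport [3]. We also use dithered quantization [8], the analysis of the noisy power method by Hardt and Price [10], and a change of variables in the style of Talagrand [15].

Section 2 states the results and Section 3 discusses them. Sections 4–6 contain the proofs.

## 2. Main results

### 2.1. Setup and notation

All matrices are real, $n\le m$, and $n/m\to c\in(0,1]$. We write $\|\cdot\|_p$ for the Schatten $p$-norm. Thus $\|\cdot\|_1$ is the nuclear norm, $\|\cdot\|_2=\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the operator norm.

In (1), the numbers $\theta_1>\dots>\theta_r>0$ are fixed. The frames $(u_i)$ and $(v_i)$ are uniformly distributed and independent of each other and of $X$. The law of $X$ is invariant under $X\mapsto O_1XO_2^T$ for orthogonal $O_1,O_2$. Almost surely, the empirical singular value distribution of $X$ converges weakly to a non-random, compactly supported law $\mu_X$ with right endpoint $b>0$, and $\|X\|_\infty\to b$.

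For $z>b$ put
$$\phi(z)=\int\frac{z}{z^2-s^2}\,d\mu_X(s),\qquad D(z)=\phi(z)\Big(c\,\phi(z)+\frac{1-c}{z}\Big).$$
Let $k$ be the number of indices with $\theta_i^2>1/D(b^+)$. For $i\le k$ put $\rho_i=D^{-1}(1/\theta_i^2)$ and $w_i=-2D(\rho_i)/D'(\rho_i)$. By [1] and [12, Section 2], almost surely
$$\widehat\sigma_i\to\rho_i\ \text{ and }\ \widehat u_i^TS\widehat v_i\to w_i\quad(i\le k),\qquad \widehat\sigma_i\to b\quad(\text{fixed } i>k). \tag{3}$$

For a matrix $Y$ with singular triples $(\sigma_i,\widehat u_i,\widehat v_i)$, define $\widehat\phi$ and $\widehat D$ in the same way, replacing $\mu_X$ by the empirical law of $\sigma_{k+1},\dots,\sigma_n$ and $c$ by $(n-k)/(m-k)$. OptShrink with rank parameter $k$ returns
$$\widehat S_{\rm opt}(Y)=\sum_{i\le k}\omega(\sigma_i)\,\widehat u_i\widehat v_i^T,\qquad \omega=-2\widehat D/\widehat D'.$$
Expanding $\widehat D$ in powers of $1/z$ shows that $0<\omega(z)\le z$ for $z>\sigma_{k+1}$. In model (1), $\omega(\widehat\sigma_i)\to w_i$ almost surely [12]. The squared error of OptShrink therefore tends to the oracle value
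$$\mathcal R_{\rm opt}=\sum_{i\le r}\theta_i^2-\sum_{i\le k}w_i^2 .$$

A *convex program* consists of a finite convex function $\ell$ and a proper, lower semicontinuous convex function $\pi$ such that (2) almost surely has a unique minimizer at $Y=\widetilde X$. It may depend on $n$, $m$ and the parameters of the model. It may also be random, independently of $(S,X)$, and expectations include this randomness. The program is *invariant* if $\ell$ and $\pi$ are both unchanged by all maps $M\mapsto O_1MO_2^T$. We abbreviate $\widehat S(\widetilde X)$ to $\widehat S$.

### 2.2. Least squares and invariant programs

**Theorem 2.1 (Exact error of the best program).** *Let*
$$\mathcal R_{\rm svt}=\mathcal R_{\rm opt}+\sum_{i\le k}(w_i-\rho_i+b)^2 .$$

*a) Consider a sequence of convex programs, each of which has $\ell=\frac12\|\cdot\|_F^2$ or is invariant. Then $\liminf\mathbb E\|\widehat S-S\|_F^2\ge\mathcal R_{\rm svt}$.*

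*b) The bound is attained by SVT, constrained to a large fixed Frobenius ball, with a threshold that decreases to $b$ sufficiently slowly.*

*c) We have $w_i>\rho_i-b$ for $i\le k$. Hence $\mathcal R_{\rm svt}>\mathcal R_{\rm opt}$ whenever $k\ge1$.*

Thus no convex penalty improves on the nuclear norm under least squares loss, even if it is designed with knowledge of the $\theta_i$. For square matrices with i.i.d. $N(0,1/m)$ noise, each informative component costs $4(1-1/\theta_i)^2$ more than it does under OptShrink.

### 2.3. A convex program that reproduces OptShrink

The next statement involves no noise model. For $k\ge1$ and $C\ge1$ let
$$\mathcal Y_{k,C}=\{Y\in\mathbb R^{n\times m}:\ \sigma_1(Y)\le C,\ \ \sigma_k(Y)-\sigma_{k+1}(Y)\ge1/C\}.$$

**Theorem 2.2 (Construction).** *Fix $k\ge1$, $C\ge1$ and $p>1$. There is a sequence of random convex programs, whose laws depend only on the dimensions and on $k,C,p$, with the following properties. For every $Y$ the minimizer in (2) is unique and satisfies $\|\widehat S(Y)\|_p\le kC+2$, and*
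$$\sup_{Y\in\mathcal Y_{k,C}}\mathbb E\,\|\widehat S(Y)-\widehat S_{\rm opt}(Y)\|_p^2\longrightarrow0 .$$

**Corollary 2.3 (The oracle error is attained).** *For every model in Section 2.1 there is a sequence of deterministic convex programs with $\mathbb E\|\widehat S-S\|_F^2\to\mathcal R_{\rm opt}$.*

In particular, the restriction in Theorem 2.1-a) cannot be dropped. Although the estimation problem is orthogonally invariant, when $k\ge1$ a convex program has to break that symmetry to reach $\mathcal R_{\rm opt}$.

### 2.4. A lower bound for all convex programs

Now let $r=1$, let $X$ have i.i.d. $N(0,1/m)$ entries, and let $\theta=\theta_1>c^{1/4}$. Then $k=1$, and by [1, 12]
$$b=1+\sqrt c,\qquad \rho^2=\frac{(\theta^2+1)(\theta^2+c)}{\theta^2},\qquad w=\frac{\theta^4-c}{\theta^2\rho}.$$
Put $t=(\rho-b)/w$, which lies in $(0,1)$ by Theorem 2.1-c), and
$$\Gamma=\frac c{\theta^2}-\sqrt c-\frac c2\log c+(1+c)\log\theta+\frac{1-c}2\log\frac{\theta^2+1}{\theta^2+c}+w(\rho-w)\log(1-t).$$
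When $\Gamma>0$, let $\Delta$ be the positive root of
$$\tfrac12t^2\Delta^2+b\,\big(t-\log(1-t)\big)\,\Delta=\Gamma. \tag{4}$$

**Theorem 2.4 (Nuclear norm barrier).** *In this rank-one Gaussian model the following hold.*

*a) If $\Gamma>0$, every sequence of convex programs satisfies $\liminf\mathbb E\|\widehat S-\widehat S_{\rm opt}\|_1^2\ge\Delta^2$.*

*b) If $c=1$, then $\Gamma>0$ for all $\theta>1$. If $c<1$, then $\Gamma>0$ for all sufficiently large $\theta$.*

**Corollary 2.5 (Programs with low-rank output).** *In the same model, if $\Gamma>0$ and $\limsup\mathbb E\operatorname{rank}\widehat S\le\bar r$, then*
$$\liminf\mathbb E\|\widehat S-S\|_F^2\ge\mathcal R_{\rm opt}+\frac{\Delta^2}{\bar r+1}.$$

Theorem 2.4 shows that Theorem 2.2 is false at $p=1$, for every aspect ratio.

## 3. Discussion and extensions

### 3.1. What the construction shows

The programs of Theorem 2.2 are assembled from decision trees of exponential size, and we do not propose them as algorithms. They show that suboptimality cannot be deduced from the convexity of $\ell$ and $\pi$ alone. Some further hypothesis is needed. Least squares loss is one such hypothesis, and symmetry is another. In the setting of Corollary 2.5, a low-rank output is a third: there a convex program can match the error of OptShrink only by returning matrices of unbounded expected rank.

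### 3.2. Extensions

We do not claim that the constant $\Delta$ is optimal, and we do not know the best error of a convex program with bounded expected rank. Theorem 2.4 leaves open weak signals in rectangular matrices, as well as non-Gaussian noise. It would also be interesting to determine the best error when $\ell$ is an arbitrary positive definite quadratic form.

## 4. Proof of Theorem 2.1

We begin with c). Each of the two factors of $D$ has the form $G(z)=\int(z-s)^{-1}d\nu(s)$, with $\nu$ a symmetric probability measure on $[-b,b]$. Hence $-G'(z)<G(z)/(z-b)$. Adding the two logarithmic derivatives gives $-D'/D<2/(z-b)$, which proves c).

For a) we condition on the program, since the bound we obtain will not depend on it. If the program is invariant, put $f(Y)=\widehat S(Y)$. If it has least squares loss, put
$$f(Y)=\mathbb E_{O_1,O_2}\,O_1^T\widehat S(O_1YO_2^T)O_2,$$
with independent Haar matrices $O_1,O_2$. By Jensen's inequality and the invariance of the model, the mean squared error of $f$ is at most that of $\widehat S$. In both cases $f$ is equivariant.

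**Lemma 4.1.** *Almost surely $f(\widetilde X)=\sum_id_i\widehat u_i\widehat v_i^T$, where*
$$0\le d_j\le d_i\le d_j+\widehat\sigma_i-\widehat\sigma_j\qquad(i<j\le n).$$

*Proof.* The matrix $f(\widetilde X)$ is fixed by every pair $(O_1,O_2)$ that fixes $\widetilde X$. These pairs include the simultaneous sign change of $\widehat u_i$ and $\widehat v_i$, and the sign change of $\widehat v_j$ for $j>n$. So $f(\widetilde X)$ is diagonal in the singular bases.

In the least squares case $\widehat S$ is a proximal map, so it is monotone and 1-Lipschitz. Averaging gives
$$0\le\langle f(Y)-f(Y'),Y-Y'\rangle\le\|Y-Y'\|_F^2 .$$
Take $Y=\widetilde X$, and obtain $Y'$ by exchanging the $i$th and $j$th pairs of singular vectors. By equivariance,
$$0\le(d_i-d_j)(\widehat\sigma_i-\widehat\sigma_j)\le(\widehat\sigma_i-\widehat\sigma_j)^2 .$$
If $\widehat\sigma_i=\widehat\sigma_j$, then $Y'=Y$ and so $d_i=d_j$. Changing the sign of $\widehat u_j$ alone gives $d_j\ge0$ in the same way.

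In the invariant case put $e_i=\widehat\sigma_i-d_i$, and suppose that $(d_i-d_j)(e_i-e_j)<0$. Move $d_i$ and $d_j$ slightly toward each other, keeping their sum fixed. This also moves $e_i$ and $e_j$ toward each other. The new estimate is a convex combination of the old one and its image under the exchange, and the same is true of the new residual. Neither $\pi$ nor $\ell$ increases, contradicting uniqueness.

So $(d_i-d_j)(e_i-e_j)\ge0$. The two factors have a non-negative sum, hence both are non-negative. The same argument with a sign change gives $d_je_j\ge0$, hence $d_j\ge0$. ∎

Let $\kappa_i=\widehat u_i^TS\widehat v_i$ and $s=\|S\|_1$, so that $\sum_i|\kappa_i|\le s$. Fix $N>k$. Lemma 4.1 gives three facts:

- For $i\le k$, $d_i=d_N+x_i$ with $0\le x_i\le\widehat\sigma_i-\widehat\sigma_N$.
- For $i>k$, $0\le d_i\le d_N+\widehat\sigma_{k+1}-\widehat\sigma_N$.
- For $k<i\le N$, $d_i\ge d_N$.

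Therefore
$$\begin{aligned}\|f(\widetilde X)-S\|_F^2-\|S\|_F^2&=\sum_i(d_i^2-2d_i\kappa_i)\\&\ge\sum_{i\le k}\ \min_{0\le x\le\widehat\sigma_i-\widehat\sigma_N}(x^2-2x\kappa_i)-2s(\widehat\sigma_{k+1}-\widehat\sigma_N)+(N-k)d_N^2-2sd_N .\end{aligned}$$
The sum of the last two terms is at least $-s^2/(N-k)$, and the other terms do not depend on the program. By (3) and c), the $i$th minimum tends to $(w_i-\rho_i+b)^2-w_i^2$, while $\widehat\sigma_{k+1}-\widehat\sigma_N\to0$. Since the squared error is non-negative, Fatou's lemma gives the lower bound $\mathcal R_{\rm svt}-s^2/(N-k)$. Letting $N\to\infty$ proves a).

For b), fix a threshold $\lambda>b$ and a ball whose squared radius exceeds $\sum_{i\le k}\rho_i^2$. Almost surely the constraint is eventually inactive, and the weights are then $(\widehat\sigma_i-\lambda)_+$. By (3) and bounded convergence, the mean squared error tends to
$$\mathcal R_{\rm opt}+\sum_{i\le k}\big(w_i-(\rho_i-\lambda)_+\big)^2 .$$
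A diagonal argument with $\lambda\downarrow b$ completes the proof. ∎

## 5. Proof of Theorem 2.2 and Corollary 2.3

We may assume that $1<p\le2$ and that $n$ is large. We first turn suitable decision trees into convex programs. We then build a tree that simulates an algorithm making noisy linear measurements. Finally we give such an algorithm for OptShrink.

### 5.1. From decision trees to convex programs

Consider a finite rooted tree. Each leaf $\lambda$ carries non-empty compact convex sets $\mathcal A_\lambda$ and $\mathcal B_\lambda$ of matrices, which will contain the estimate and the residual. Each internal node carries a linear functional $\psi$ and an ordering of its children. Call the tree *ordered* if, at every node,
$$\max_{\mathcal A_\lambda}\psi<\min_{\mathcal A_{\lambda'}}\psi\qquad\text{and}\qquad\max_{\mathcal B_\lambda}\psi<\min_{\mathcal B_{\lambda'}}\psi$$
whenever $\lambda$ descends from an earlier child than $\lambda'$.

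**Lemma 5.1.** *Take an ordered tree, a compact convex set $\mathcal K$ containing every $\mathcal A_\lambda$, and $\varepsilon>0$. There is a convex program with a unique minimizer $\widehat S(Y)\in\mathcal K$ for every $Y$, such that $\widehat S(Y)$ is within $\|\cdot\|_p$-distance $\varepsilon$ of $\mathcal A_\lambda$ whenever $Y\in\mathcal A_\lambda+\mathcal B_\lambda$.*

*Proof.* By induction on the tree, we construct finite convex functions $\pi_0,\ell_0$ and matrices $G_\lambda$ such that
$$\begin{aligned}\pi_0&=\operatorname{dist}(\cdot,\mathcal A_\lambda)+\langle G_\lambda,\cdot\rangle+\text{const}\quad\text{near }\mathcal A_\lambda,\\ \ell_0&=\operatorname{dist}(\cdot,\mathcal B_\lambda)+\langle G_\lambda,\cdot\rangle+\text{const}\quad\text{near }\mathcal B_\lambda .\end{aligned}\tag{5}$$
For a single leaf, take the two distance functions.

Otherwise let $\psi$ be the functional at the root, and let $(\pi_i,\ell_i)$ be the functions for its $i$th subtree. Choose $a_j$ strictly between the values of $\psi$ on the $\mathcal A$-sets of subtrees $j$ and $j+1$. Choose $b_j$ likewise for the $\mathcal B$-sets. Put
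$$\pi_0=\max_i\Big[\pi_i+W\sum_{j<i}(\psi-a_j)\Big],\qquad \ell_0=\max_i\Big[\ell_i+W\sum_{j<i}(\psi-b_j)\Big].$$
On the sets of subtree $i$, the $i$th sum is strictly larger than all the other sums. These sets are compact, so for large $W$ the $i$th bracket is the maximum in a neighborhood of them. The same linear term $W(i-1)\psi$ has been added to $\pi_i$ and to $\ell_i$. Hence (5) holds.

Now let $Y\in\mathcal A_\lambda+\mathcal B_\lambda$. Near the non-empty compact set $\mathcal A_\lambda\cap(Y-\mathcal B_\lambda)$ we have
$$\ell_0(Y-M)+\pi_0(M)=\operatorname{dist}(M,\mathcal A_\lambda)+\operatorname{dist}(Y-M,\mathcal B_\lambda)+\text{const}.$$
By convexity, that set is exactly the set of global minimizers.

Take $\ell=\ell_0$. Let $\pi=\pi_0+\eta\|\cdot\|_F^2$ on $\mathcal K$ and $\pi=+\infty$ elsewhere. For $\eta>0$ the minimizer is unique. Suppose that $\eta_j\to0$ and $Y_j\to Y$ within the compact set $\mathcal A_\lambda+\mathcal B_\lambda$. Every cluster point of the corresponding minimizers minimizes $\ell_0(Y-\cdot)+\pi_0$ over $\mathcal K$, and so lies in $\mathcal A_\lambda$. Since there are finitely many leaves, a sufficiently small $\eta$ works. ∎

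### 5.2. Measuring without constraining the estimate

Put
$$\Lambda=n^{-1/2}\log n,\qquad n'=\lceil n^{2/3}\rceil,\qquad K=\lceil n\log^3n\rceil .$$
A *probe* is a functional $M\mapsto e_i^TMq$ or $M\mapsto q^TMe_j$, where $q$ is a unit vector and $e_i,e_j$ are coordinate vectors. A *probing algorithm* chooses probes $\xi_1,\dots,\xi_K$ in turn, with $\xi_t$ a function of the real answers $a_1,\dots,a_{t-1}$ received so far. It then returns a matrix $F(a)$. We require, for every answer sequence $a$, that

- $F(a)$ vanishes on the last $n'$ columns;
- all rows and columns of $F(a)$ have Euclidean norm at most $\Lambda/2$;
- $\|F(a)\|_p\le kC+1$.

**Lemma 5.2.** *For every probing algorithm there is a random convex program, always having a unique minimizer with $\|\widehat S(Y)\|_p\le kC+2$, for which the following holds. For each $Y$ with $\max_{ij}|Y_{ij}|\le\Lambda/2$, there are mutually independent random variables $\zeta_1,\dots,\zeta_K$, defined jointly with the program, such that*
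$$\mathbb Ee^{s\zeta_t}\le e^{s^2\nu^2/2}\quad(s\in\mathbb R),\qquad \nu=17\,n^{-1/2}\log^{-3}n,$$
*and the answers $a_t=\xi_t(Y)+\zeta_t$ satisfy $\|\widehat S(Y)-F(a)\|_p=o(1)$ with probability $1-o(1)$. Both error terms are uniform in $Y$ and in the algorithm.*

*Proof.* Set
$$L=\lceil\log^8n\rceil,\qquad h=\Lambda/\sqrt L,\qquad\delta=n^{-7/6}\log^{13}n,\qquad\gamma=n^{-10}.$$
Call the $nn'$ positions in the last $n'$ columns *registers*, and index them by a single letter $j$. Independently, draw a center $\tau_j$ uniformly from $[-\Lambda,\Lambda]$ for each register, and an offset $o_t$ uniformly from $[0,h)$ for each $t\le K$.

*Step 1: the tree.* Each branch imposes conditions on an estimate $M$ and a residual $R$. The tree first visits each register $j$, uses the functional $M\mapsto M_j$, and branches three ways.

| Branch | Condition on $M$ | Condition on $R$ |
|---|---|---|
| low | $M_j=-\delta-\gamma$ | $R_j-\tau_j\le-\delta-\gamma$ |
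| active | $-\delta\le M_j\le\delta$ | $-\delta\le R_j-\tau_j\le\delta$ |
| high | $M_j=\delta+\gamma$ | $R_j-\tau_j\ge\delta+\gamma$ |

Paths with fewer than $KL$ active registers are discarded. On the other paths, the first $KL$ active registers are divided into groups $I_1,\dots,I_K$ of size $L$.

The tree then runs the algorithm. At step $t$ put
$$\psi_t(M)=\xi_t(M)+\frac{8\Lambda}{L\delta}\sum_{j\in I_t}M_j,\qquad \beta_t=\frac{8\Lambda}{L\delta}\sum_{j\in I_t}\tau_j .$$
The node has functional $\psi_t$ and one child for each answer $a_t\in o_t+h\mathbb Z$, in increasing order. That child imposes
$$\psi_t(M)=\gamma\tanh a_t,\qquad|\psi_t(R)-\beta_t-a_t|\le h/2-\gamma. \tag{6}$$

At a leaf $\lambda$ with answers $a$, let $\mathcal A_\lambda$ consist of the matrices $M$ that satisfy the conditions along the path and equal $F(a)$ off the registers. Let $\mathcal B_\lambda$ consist of the matrices $R$ that satisfy the conditions along the path and have $\|R\|_F\le n$. Keep only the leaves for which both sets are non-empty. The bound on $R$ leaves finitely many, and the table and (6) show that the tree is ordered.

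If $M\in\mathcal A_\lambda$, then $M-F(a)$ is supported on $n'$ columns and has entries of size at most $2\delta$. Hence
$$\|M-F(a)\|_p\le(n')^{1/p-1/2}\cdot2\delta\sqrt{nn'}=O\big(n^{-\frac23(1-1/p)}\log^{13}n\big)=o(1). \tag{7}$$
This is where $p>1$ is used. Apply Lemma 5.1 with $\varepsilon=1/n$ and $\mathcal K=\{\|M\|_p\le kC+2\}$. By (7), it remains to define the answers and to show that, with probability $1-o(1)$, $Y\in\mathcal A_\lambda+\mathcal B_\lambda$ for a leaf with those answers.

*Step 2: the answers.* Put $y_j=Y_j-\tau_j$. Declare $j$ active if $|y_j|\le2\delta$, low if $y_j\le-2\delta-2\gamma$, and high if $y_j\ge2\delta+2\gamma$. With probability $1-o(1)$, every register has one of these types. The number of active registers is binomial with mean
$$2nn'\delta/\Lambda\ge2n\log^{12}n ,$$
so it exceeds $KL\sim n\log^{11}n$ with probability $1-o(1)$.

Given the active set, its variables $y_j$ are independent and uniform on $[-2\delta,2\delta]$. Define
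$$\bar y_t=\frac1{L\delta}\sum_{j\in I_t}y_j,\qquad\alpha_t=\frac1L\sum_{j\in I_t}\Big(1-\frac{|y_j|}{2\delta}\Big),\qquad z_t=\psi_t(Y)-\beta_t=\xi_t(Y)+8\Lambda\bar y_t .$$
Let $a_t$ be the point of $o_t+h\mathbb Z$ nearest to $z_t$. The error $a_t-z_t$ is uniform on $[-h/2,h/2]$, and it is independent of the centers and of the earlier offsets. Thus the variables
$$\zeta_t=8\Lambda\bar y_t+(a_t-z_t)$$
are independent, with a symmetric law that does not depend on the active set. If there are too few active registers, we take them to be fresh variables with this law. By Hoeffding's lemma, their sub-Gaussian variance parameter is at most $256\Lambda^2/L+h^2/4\le\nu^2$.

We have $\mathbb E\bar y_t=0$ and $\mathbb E\alpha_t=1/2$. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,
$$|\bar y_t|\le\tfrac14,\qquad\alpha_t\ge\tfrac38,\qquad|a_t-z_t|\le h/2-2\gamma\qquad\text{for all }t. \tag{8}$$

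*Step 3: the decomposition.* Assume all these events. For $x\in[-1,1]^K$ define $M(x)$ as follows. It equals $F(a)$ off the registers, takes the prescribed values on low and high registers, and equals $y_j/2$ on unused active registers. For $j\in I_t$ put
$$M(x)_j=\frac{y_j}2+x_t\Big(\delta-\frac{|y_j|}2\Big).$$
Then $M(x)$ and $R=Y-M(x)$ satisfy all the conditions in the table. The rows and columns of $M(x)$ have norm at most $\Lambda/2+2\delta\sqrt n\le\Lambda$, so $|\xi_t(M(x))|\le\Lambda$.

The equalities in (6) now read
$$x_t=\frac{\gamma\tanh a_t-\xi_t(M(x))-4\Lambda\bar y_t}{8\Lambda\alpha_t}\qquad(t\le K).$$
By (8), the numerator has size at most $3\Lambda$ and the denominator is at least $3\Lambda$. The right-hand sides therefore define a continuous map of $[-1,1]^K$ into itself, and Brouwer's theorem gives a solution $x$. For this solution,
$$|\psi_t(R)-\beta_t-a_t|\le|z_t-a_t|+\gamma\le h/2-\gamma,$$
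and $\|R\|_F=O(\sqrt n\log n)\le n$. Hence $M(x)\in\mathcal A_\lambda$ and $R\in\mathcal B_\lambda$ for the leaf determined by the register types and the answers. ∎

### 5.3. A probing algorithm for OptShrink

Draw independent Haar matrices $O_1,O_2$, and compose both $\ell$ and $\pi$ with the map $M\mapsto O_1MO_2^T$. Since OptShrink is equivariant, we may then assume that $Y\in\mathcal Y_{k,C}$ has Haar distributed singular vectors.

Let $V$ hold its top $k$ right singular vectors, and let $Q_0$ hold the first $k$ coordinate vectors of $\mathbb R^m$. Put $\mu_j=\frac1{n-k}\sum_{i>k}\sigma_i^{2j}$. For any fixed $J$, the following hold with probability $1-o(1)$, uniformly over $\mathcal Y_{k,C}$:

1. $\max_{ij}|Y_{ij}|\le\Lambda/2$, and the rows and columns of $\widehat S_{\rm opt}(Y)$ have norm at most $\Lambda/4$.
2. The smallest singular value of $V^TQ_0$ is at least $1/(\sqrt n\log n)$.
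3. $e_1^T(YY^T)^je_1=\mu_j+o(1)$ for $j\le J$.

Items 1 and 3 follow from concentration on the sphere. Item 2 holds because $\sqrt m\,V^TQ_0$ converges in law to a $k\times k$ Gaussian matrix. We condition on such a $Y$.

A product $Yq$ or $Y^Tq$ with a unit vector $q$ costs at most $m$ probes. We use a fixed schedule of $O(\log^2n)$ products, padded to $K$ probes. The error vector of each product consists of variables $\zeta_t$. By a union bound, with probability $1-o(1)$ every error vector has norm at most $\log^{-2}n$, and its projection on the corresponding top $k$ singular subspace has norm at most $n^{-1/2}\log^{-2}n$.

*The leading components.* Start from $Q_0$ and multiply alternately by $Y$ and $Y^T$, orthonormalizing after each step. Write $x_\parallel$ for the projection of a vector $x$ on the relevant top $k$ singular subspace, and $x_\perp=x-x_\parallel$. Let $T$ be the largest ratio $\|x_\perp\|/\|x_\parallel\|$ in the current subspace. Initially $T\le\sqrt n\log n$.

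A unit vector in the current subspace has $\|x_\parallel\|\ge1/(1+T)$. With $\eta=\sqrt k\log^{-2}n$, the next value of $T$ is therefore at most
$$\frac{\sigma_{k+1}T+\eta(1+T)}{\sigma_k-\eta(1+T)/\sqrt n}\le\Big(1-\frac1{2C^2}\Big)T+2C\eta ,$$
as long as $T\le\sqrt n\log n$. Here we used $\sigma_k\ge1/C$ and $\sigma_{k+1}/\sigma_k\le1-C^{-2}$. The denominator is positive, so the subspace keeps dimension $k$.

After $2\lceil\log^2n\rceil$ steps we have a basis $Q$ of a subspace of $\mathbb R^m$ with $T=o(1)$. One more multiplication gives $Z=YQ+o(1)$. The matrix $\widetilde Y=ZQ^T$ has rank at most $k$, and $\|\widetilde Y-YVV^T\|_F=o(1)$.

*The weights.* Apply $Y^T$ and $Y$ alternately to $e_1$, normalizing before each product and rescaling afterwards. By item 3, the squared norms of the iterates estimate $\mu_1,\dots,\mu_J$ with error $o(1)$.

On the interval $\mathcal I=[\sigma_k-\frac1{2C},\,C+1]$, the series
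$$\widehat\phi(z)=\sum_{j\ge0}\mu_jz^{-2j-1}$$
and its first two derivatives converge geometrically, at a rate depending only on $C$. Moreover $-\widehat D'(z)\ge2/z^3$. It follows that $\omega$ is Lipschitz on $\mathcal I$, with a constant depending only on $C$.

Let $\widetilde\omega$ be the function obtained by truncating the series at $J$ and inserting the estimated moments. By the same bounds, for any $\varepsilon>0$ we can choose $J=J(\varepsilon,C)$ so that $|\widetilde\omega-\omega|\le\varepsilon+o(1)$ on $\mathcal I$. Let $F_0$ be obtained by applying $\widetilde\omega$ to the $k$ leading singular values of $\widetilde Y$.

A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Apply this to an odd Lipschitz extension of $\omega|_{\mathcal I}$ and to the symmetric dilations of $\widetilde Y$ and $YVV^T$. We obtain
$$\|F_0-\widehat S_{\rm opt}(Y)\|_F\le\sqrt k\,\varepsilon+o(1).$$

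*The output.* Set to zero each row of $F_0$ whose norm exceeds $\Lambda/2$, and then each such column. By item 1, neither operation increases the Frobenius distance to $\widehat S_{\rm opt}(Y)$. Next set the last $n'$ columns to zero, which adds at most $\sqrt{n'}\Lambda=o(1)$ to that distance. The resulting matrix $F$ has rank at most $k$, so
$$\|F-\widehat S_{\rm opt}(Y)\|_p\le2k\varepsilon+o(1).$$
If $\|F\|_p>kC+1$, or if some step is undefined, return $0$ instead. For $\varepsilon<1/(2k)$ this does not happen on the events above, because $\|\widehat S_{\rm opt}(Y)\|_p\le kC$.

We have defined a probing algorithm. By Lemma 5.2, the corresponding program satisfies
$$\|\widehat S(Y)-\widehat S_{\rm opt}(Y)\|_p\le2k\varepsilon+o(1)$$
with probability $1-o(1)$, uniformly on $\mathcal Y_{k,C}$. The left side never exceeds $2kC+2$. Letting $\varepsilon\to0$ sufficiently slowly proves Theorem 2.2. ∎

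*Proof of Corollary 2.3.* If $k=0$, constrain $M$ to equal $0$. Otherwise take $p=2$, and choose $C$ so large that, by (3), $\widetilde X\in\mathcal Y_{k,C}$ with probability $1-o(1)$. Let $S^*=\sum_{i\le k}w_i\widehat u_i\widehat v_i^T$.

Theorem 2.2, the consistency of OptShrink and bounded convergence give $\mathbb E\|\widehat S-S^*\|_F^2\to0$. For each $n$, fix a realization of the program whose conditional expectation is at most this average. The result follows because $\mathbb E\|S^*-S\|_F^2\to\mathcal R_{\rm opt}$. ∎

## 6. Proof of Theorem 2.4 and Corollary 2.5

Let $g$ and $g_0$ be the densities of $\widetilde X$ and $X$, and let $\mathrm{KL}=\int g\log(g/g_0)$.

**Lemma 6.1.** *In the Gaussian model, every convex program with $\mathbb E\|\widehat S\|_F^2<\infty$ satisfies, for all $0<t<1$,*
$$t\,\mathbb E\langle\widetilde X,\widehat S\rangle-\frac{t^2}2\,\mathbb E\|\widehat S\|_F^2+\log(1-t)\,\mathbb E\langle X,\widehat S\rangle\le\frac{\mathrm{KL}}m. \tag{9}$$

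*Proof.* By conditioning, we may assume that the program is deterministic. Write $f(Y)=\widehat S(Y)$ and $T(Y)=Y-tf(Y)$.

Suppose first that $\ell$ and $\pi$ are smooth and strongly convex. Put $G(Y)=\nabla\ell(Y-f(Y))=\nabla\pi(f(Y))$. Since $T(Y)=(Y-f(Y))+(1-t)f(Y)$, strict monotonicity of the two gradients gives
$$\langle G(Y)-G(Y'),T(Y)-T(Y')\rangle>0\qquad(Y\ne Y').$$
So $T$ is injective.

The Jacobian of $f$ is $(\nabla^2\ell+\nabla^2\pi)^{-1}\nabla^2\ell$, whose eigenvalues lie in $(0,1)$. Because $\log(1-tx)\ge x\log(1-t)$ for $x\in[0,1]$,
$$\log\det\nabla T\ge\log(1-t)\operatorname{div}f .$$
Injectivity gives $\int(g_0\circ T)\det\nabla T\le1$. Let $q$ be any smooth, compactly supported probability density. Jensen's inequality and an integration by parts yield
$$\int q\log\frac{g_0\circ T}q-\log(1-t)\int\langle\nabla q,f\rangle\le0. \tag{10}$$

For a general program, take the Moreau envelopes of $\ell$ and $\pi$ with parameter $1/j$. Mollify them so finely that their values change by at most $1/j$, and add $\|\cdot\|_F^2/j$. This gives smooth, strongly convex functions $\ell_j,\pi_j$, with solution maps $f_j$. Here $\ell_j\to\ell$ locally uniformly, and $\pi_j$ epi-converges to $\pi$. Hence $\ell_j(Y_j-\cdot)+\pi_j$ epi-converges to $\ell(Y-\cdot)+\pi$ whenever $Y_j\to Y$.

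The limit has bounded level sets for every $Y$, since it has a unique minimizer for some $Y$ and its recession function does not depend on $Y$. When convex functions epi-converge to a proper function with bounded level sets, their minimizers stay bounded and cluster only at minimizers of the limit [13, 7.32–7.33]. Thus the $f_j$ are uniformly bounded on compact sets, and $f_j\to f$ almost everywhere. By dominated convergence, (10) holds for $f$.

Finally take $q$ proportional to $g\,\chi(\cdot/N)$, where $\chi$ is a smooth cutoff equal to $1$ near the origin, and let $N\to\infty$. This is permitted because $f$ and $\nabla\log g$ are square integrable under $g$. Now use
$$\nabla\log g(Y)=-m\,\mathbb E[X\mid\widetilde X=Y],\qquad\log\frac{g_0(T(Y))}{g_0(Y)}=m\Big(t\langle Y,f(Y)\rangle-\frac{t^2}2\|f(Y)\|_F^2\Big)$$
to obtain (9). ∎

We need two limits due to Luneau, Macris and Barbier [11, Theorems 1 and 2]. In our normalization, for $\theta>c^{1/4}$, the mutual information and the minimum mean squared error satisfy
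$$\frac{I(S;\widetilde X)}m\to\iota:=\frac c{2\theta^2}+\frac c2\log\frac{\theta^2(\theta^2+c)}{c(\theta^2+1)}+\frac12\log\frac{\theta^2(\theta^2+1)}{\theta^2+c}, \tag{11}$$
$$\mathbb E\|S-\mathbb E[S\mid\widetilde X]\|_F^2\to\theta^2-w^2=\mathcal R_{\rm opt}. \tag{12}$$
The chain rule for relative entropy gives $\mathrm{KL}=m\theta^2/2-I(S;\widetilde X)$.

*Proof of Theorem 2.4-a).* Let $S^*=w\,\widehat u_1\widehat v_1^T$ and $E=\widehat S-S^*$. Since $\omega(\widehat\sigma_1)\to w$ and $0<\omega(\widehat\sigma_1)\le\widehat\sigma_1$, we have $\mathbb E\|\widehat S_{\rm opt}-S^*\|_1^2\to0$. It therefore suffices to consider a subsequence along which $\mathbb E\|E\|_1^2\to d^2<\infty$, and to prove that $d\ge\Delta$.

Take $t=(\rho-b)/w$. By (3),
$$\langle\widetilde X,S^*\rangle\to\rho w,\qquad\langle X,S^*\rangle\to w(\rho-w),\qquad\|\widetilde X-tS^*\|_\infty\to b,\qquad\|X\|_\infty\to b .$$
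These limits also hold in $L^2$, because $\|X\|_\infty$ has bounded moments of all orders. If we put $S^*$ in place of $\widehat S$, the left side of (9) minus the right side tends to
$$\frac{\rho^2-b^2}2+w(\rho-w)\log(1-t)-\frac{\theta^2}2+\iota=\Gamma .$$
Substituting $\widehat S=S^*+E$ in (9) therefore gives
$$\Gamma\le t\,\mathbb E\big[\|\widetilde X-tS^*\|_\infty\|E\|_1\big]-\log(1-t)\,\mathbb E\big[\|X\|_\infty\|E\|_1\big]+\frac{t^2}2\mathbb E\|E\|_F^2+o(1). \tag{13}$$
By the Cauchy–Schwarz inequality, $\Gamma\le b(t-\log(1-t))d+t^2d^2/2$. Comparison with (4) gives $d\ge\Delta$. ∎

*Proof of Theorem 2.4-b).* If $c=1$, then $\rho=\theta+1/\theta$, $w=\theta-1/\theta$ and $1-t=1/\bar s$, where $\bar s=(1+\theta)/2$. Hence
$$\Gamma=2\log\theta-(1-\theta^{-2})(1+2\log\bar s)=\frac4{\theta^2}\int_1^\theta\big(s\log s-\bar s\log\bar s\big)\,ds .$$
This is positive because $s\log s$ is strictly convex.

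For general $c$, let $\theta\to\infty$. Then $w(\rho-w)=1+c+O(\theta^{-2})$ and $\theta(1-t)\to b$. Therefore
$$\Gamma\to\log(1+\sqrt c)-\sqrt c+c\log\big(1+1/\sqrt c\big)\ge c\big(\log2-\tfrac12\big)>0 .\qquad∎$$

*Proof of Corollary 2.5.* Since $\mathbb E\|S^*-S\|_F^2\to\mathcal R_{\rm opt}$, (12) and the Pythagorean identity give $\mathbb E\|S^*-\mathbb E[S\mid\widetilde X]\|_F^2\to0$. By the same identity, it suffices to show that $(\bar r+1)d^2\ge\Delta^2$ whenever $\mathbb E\|E\|_F^2\to d^2<\infty$ along a subsequence.

Let $Z$ be either $\|X\|_\infty$ or $\|\widetilde X-tS^*\|_\infty=\max(|\widehat\sigma_1-tw|,\widehat\sigma_2)$. Given $S$, this is a 1-Lipschitz function of $X$, and its law does not depend on $S$. By Gaussian concentration, $n\,\mathbb E[Z^2;\,Z>b+\varepsilon]\to0$ for every $\varepsilon>0$.

Since $\operatorname{rank}E\le\min(n,\operatorname{rank}\widehat S+1)$, it follows that
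$$\mathbb E\big[Z\|E\|_1\big]\le\big(\mathbb E[Z^2\operatorname{rank}E]\big)^{1/2}\big(\mathbb E\|E\|_F^2\big)^{1/2}\le b\sqrt{\bar r+1}\,d+o(1).$$
Inserting this in (13) and comparing with (4) gives $\sqrt{\bar r+1}\,d\ge\Delta$. ∎
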